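# A classification of the INAR(∞) models that absorb arbitrary time-varying underreporting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bracher (Stat. Med. 2019) showed that an underreported Poisson INAR(1) process has the same law as a completely observed INAR(∞) process. We determine how far this extends to subcritical branching processes with immigration, assuming that immigration has finite mean and can be zero. Such a process remains a completely observed branching process under every deterministic sequence of reporting probabilities if and only if it belongs to an explicit family with Poisson or negative binomial marginals. Some overdispersed members are compatible with every reporting probability in (0, 1]. For first-order processes and constant reporting, a completely observed representation exists for all reporting probabilities below one, for exactly one, or for none. All three cases occur.

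## 1 Introduction

Fernández-Fontelo et al [6] estimate reporting probabilities from case counts by fitting a hidden INAR(1) model. Bracher [3] pointed out that these estimates rest on the assumed lag structure. A binomially thinned Poisson INAR(1) process is also a completely observed process of Alzaid–Al-Osh type [2] with geometric lags.

His argument uses Poisson immigration and the fact that an individual has at most one successor. Surveillance counts, however, are often overdispersed, and a case may cause several others. In [4] it is asked how overdispersion could be added, as changing the immigration law forfeits the representation as a thinned Markov chain. For negative binomial endemic-epidemic models, Bracher and Held [5] obtain an equivalence of second-order properties, but not of laws. Within a fixed parametric autoregression the reporting probability can be identifiable [10]. Here we ask which processes admit an exact equivalence when the competing model may have any offspring and immigration laws.

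A *branching model* $\{X_t, t\in\mathbb Z\}$ is built as follows. At time $t$ there are $W_t$ immigrants, with probability generating function (pgf) $G_t$. Each individual counted at $t$ has finitely many offspring, of which $\xi_i$ are counted at $t+i$. The vector $(\xi_1,\xi_2,\dots)$ has an arbitrary joint pgf $F_t(z_1,z_2,\dots)$. All immigration counts and offspring vectors are independent, and the total count $X_t$ must be finite.

We speak of an *INAR(∞) process* if $G_t=G$, $F_t=F$ and, with $\alpha_i=\mathbb E\xi_i$,

$$0<G(0)<1,\qquad \mathbb EW_t<\infty,\qquad 0<R=\sum_{i\ge1}\alpha_i<1. \tag{1}$$

It is of *first order* if $\xi_i=0$ for $i\ge2$. Given deterministic probabilities $q_t\in(0,1]$, the underreported process is $\tilde X_t=q_t\circ X_t$, where $\circ$ denotes independent binomial thinning. Two processes are *equivalent* if they have the same law.

## 2 Models in which underreporting can be traded for a change of lags

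For $b\ge0$ let

$$J(z)=\frac{1-\theta}{1-\theta z},\qquad \theta=\frac b{1+b},$$

be the geometric pgf with mean $b$. We call an INAR(∞) process a *renewal model* if

$$G(z)=J(z)^{\lambda/b},\qquad F(z_1,z_2,\dots)=\pi_0+\sum_{k\ge1}\pi_k\,z_{kd}\prod_{j=1}^kJ(z_{jd}) \tag{2}$$

for some $\lambda>0$, some integer $d\ge1$ and some probability distribution $(\pi_k)$. For $b=0$ we read $G(z)=e^{\lambda(z-1)}$. A model with $d>1$ consists of $d$ independent interleaved copies of one with $d=1$.

For $d=1$, an individual is renewed after $k$ periods with probability $\pi_k$, and never with probability $\pi_0$. If it is renewed, it also causes a geometric number of further cases in each of the $k$ periods. Hence $\alpha_i=\pi_i+b\sum_{k\ge i}\pi_k$.

The case $b=0$ contains the models of [2, 3]. For $b>0$ the marginals are negative binomial with size $\lambda/b$, and the first-order member is the process of Al-Osh and Aly [1]. The family also covers cases that are infectious for a random number of periods, with any distribution allowed by (1), and cause a geometric number of infections in each. To see this, let $k$ be the last period in which an infection occurs.

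The following statements are proved in the Appendix.

**(A)** For an INAR(∞) process $\{X_t\}$ the following are equivalent:

1. For every sequence $q_t\in(0,1]$, the process $\{q_t\circ X_t\}$ is equivalent to a completely observed branching model.
2. $\{X_t\}$ is a renewal model.

If these hold and $q_t$ is constant, the equivalent model is again a renewal model.

**(B)** Consider renewal models with $d=1$, $b>0$ and geometric lags $\alpha_i=\beta\gamma^{i-1}$, where $\beta>0$, $\gamma\ge0$ and $\beta+\gamma<1$. The law of $\{q\circ X_t\}$ depends on $(q,\lambda,b,\beta,\gamma)$ only through

$$\lambda/b,\qquad \beta+\gamma,\qquad qb(1-\gamma),\qquad q(\beta-b\gamma). \tag{3}$$

Given such a process $\{X_t\}$ and $q_X\in(0,1]$, take any $q_Y\in(0,1]$ with

$$q_Y\ \ge\ q_X\,\frac{\beta_X-b_X\gamma_X}{\beta_X+\gamma_X}. \tag{4}$$

Then there is a process $\{Y_t\}$ of the same kind for which $\{q_Y\circ Y_t\}$ is equivalent to $\{q_X\circ X_t\}$. It is of first order when equality holds in (4).

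**(C)** Let $\{X_t\}$ be an INAR(∞) process of first order. Let $\mathcal Q$ be the set of $q\in(0,1)$ for which $\{q\circ X_t\}$ is equivalent to a completely observed branching model. For a renewal model, $\mathcal Q=(0,1)$. Otherwise $\mathcal Q$ has at most one element. This element can only be $1-z_F/F(z_F)$, where $z_F$ is the radius of convergence of $F$, and both $z_F$ and $F(z_F)$ must then be finite.

**(D)** Let $q\in(0,1)$, $\rho=1-q$, $0<a<\rho$ and $r>0$. For all sufficiently small $\theta>0$,

$$F(z)=\frac{1-(1-\theta\rho)J(z)^{-a}}{\theta\rho},\qquad G(z)=J(z)^{r(1-a)} \tag{5}$$

define a first-order process with $\mathcal Q=\{q\}$. The law of $\{q\circ X_t\}$ thus arises from branching models with reporting probabilities $q$ and $1$, but from none with a constant reporting probability strictly between them.

In the Poisson case, Bracher's range of equivalent reporting probabilities has the positive lower end $q_X\beta_X/(\beta_X+\gamma_X)$. Overdispersion lowers this end to (4), and for $\beta_X\le b_X\gamma_X$ the true number of cases may be arbitrarily large. For $\beta_X>b_X\gamma_X$, statement (B) gives an overdispersed model with geometric lags that is still a thinned Markov chain, which addresses the question in [4].

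By (C), the offspring and immigration laws have to match. For example, $\mathcal Q$ is empty for every binomial-thinning INAR(1) process with non-Poisson immigration satisfying (1), and for the Poisson INARCH(1) process.

The necessity part of (A) uses time-varying $q_t$. For constant reporting alone we prove a converse only at first order.

The closest earlier results outside the INAR literature come from phylogenetics. Stadler [11] showed that an incompletely sampled birth–death tree can be read as a completely sampled one with other rates. Our sufficiency proof adapts Lambert's contour process [7] to discrete time. It also uses the observation of Lambert, Alexander and Stadler [8] that sampled individuals form a Markov chain along the contour. The offspring law in (5) belongs to the family of Sagitov and Lindo [9].

## 3 Application: the Girona papillomavirus model with overdispersion

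For weekly human papillomavirus counts in Girona, Bracher [3] works with the estimates $\alpha=0.52$, $\lambda=1.62$ and $q=0.33$ from [6]. He remarks that the resulting model has no overdispersion. We keep these values and add $b=0.4$, chosen for illustration and not fitted. The reported counts then have mean 1.11 and a variance-to-mean ratio of about 1.3. By (B), the following parameter sets, shown rounded, give them the same law.

| $q_Y$ | $\lambda_Y$ | $b_Y$ | $\beta_Y$ | $\gamma_Y$ | $R_Y$ |
|---|---|---|---|---|---|
| 0.33 | 1.62 | 0.40 | 0.52 | 0 | 0.52 |
| 0.50 | 1.24 | 0.31 | 0.38 | 0.14 | 0.44 |
| 0.75 | 0.93 | 0.23 | 0.28 | 0.24 | 0.37 |
| 1 | 0.76 | 0.19 | 0.23 | 0.29 | 0.32 |

No series of reported counts, however long, can separate these models. Yet they differ by a factor of three in disease burden.

## Appendix: Derivation of statements (A)–(D) from Section 2

### Generating functions

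Take arguments $s_t\in[0,1]$, equal to 1 for large $t$. Put $H_t=1$ for large $t$ and define recursively

$$A_t=F_t(H_{t+1},H_{t+2},\dots),\qquad H_t=s_tA_t. \tag{6}$$

Then $A_t$ is the pgf of the descendants of one individual counted at $t$, and $\mathbb E\prod_t s_t^{X_t}=\prod_tG_t(H_t)$. Underreporting replaces $s_t$ by $\rho_t+q_ts_t$, where $\rho_t=1-q_t$.

A star marks quantities of an equivalent completely observed model. A function is *multi-affine* if it is affine in each variable separately.

### Sufficiency in (A)

We may take $d=1$. For $b=0$ the argument of [3] applies. Each immigrant starts an increasing Markov chain of times, whose reported points again form such a chain. By Poisson splitting, the numbers of first reports at different times are independent Poisson variables.

For $b>0$ put $r=\lambda/b$, and allow parameters $\theta_x$ and $\pi_{x,k}$ that depend on time $x$. Consider a walk with states "visit $x$" and "test $x$", for $x\in\mathbb Z$:

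- From visit $x$ it moves to visit $x+k$ with probability $\pi_{x,k}$, $k\ge1$, and to test $x$ with probability $\pi_{x,0}$.
- From test $x$ it moves to visit $x$ with probability $\theta_x$, and otherwise to test $x-1$.

Suppose that its level tends to $-\infty$ almost surely, and give each visit to $x$ the weight $s_x$. Let $H_x$ be the expected product of weights from visit $x$, inclusive, until the next test $x$. Let $V_x$ be the expected product from test $x$ until test $x-1$. The Markov property gives

$$V_x=1-\theta_x+\theta_xH_xV_x,\qquad H_x=s_x\Big(\pi_{x,0}+\sum_{k\ge1}\pi_{x,k}H_{x+k}V_{x+k}\cdots V_{x+1}\Big).$$

So $V_x=J_x(H_x)$, and this is recursion (6) for the time-varying version of (2) with $G_x=J_x^r$. Starting with a visit above all levels at which $s_x\ne1$, we obtain

$$\mathbb E\prod_ts_t^{X_t}=\Big(\prod_xV_x\Big)^r=\Big(\mathbb E\prod_{\text{visits}}s_x\Big)^r. \tag{7}$$

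For a renewal model the visits form a random walk with mean step $\sum_kk\pi_k-\pi_0/b=(R-1)/b<0$, so (7) applies. The number of visits to a fixed level is geometric, which gives the negative binomial marginals.

Now report each visit to $x$ independently with probability $q_x$. The pgf of $\{q_t\circ X_t\}$ is (7) with the product restricted to reported visits. These form a Markov chain, which may terminate. Call its kernel $P^*$, and count termination as a jump to $-\infty$.

Starting from test $y$, let $\eta_y$ and $\varepsilon_y$ be the probabilities that the next reported level is equal to $y$ and at most $y$, respectively. Then $0<\eta_y<\varepsilon_y$. Starting from visit $x\ge y$, both events require the walk to reach test $y$ before any further report. Hence

$$P^*(x,y)=\theta_y^*\,P^*(x,[-\infty,y]),\qquad \theta^*_y=\eta_y/\varepsilon_y,\qquad y\le x.$$

The reported visits therefore have the law of the visits of another walk of the above type. Its parameters are $\theta_y^*$, $\pi^*_{x,k}=P^*(x,x+k)$ and $\pi^*_{x,0}=P^*(x,[-\infty,x])$, and its level also tends to $-\infty$. Applying (7) to this walk gives the required branching model.

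For constant $q$ the new parameters do not depend on time. The new model satisfies (1) because its mean is finite. ∎

### Statement (B)

Geometric lags correspond to $\pi_k=\beta\gamma^{k-1}(1-\gamma)/(1-\gamma+b)$ for $k\ge1$. On $|z|=1$, the step between successive visits has generating function

$$\kappa(z)=\frac{\pi_1z}{1-\gamma z}+\frac{\pi_0bz}{(1+b)z-1}=\frac{z\{\beta-b-(\beta-b\gamma)z\}}{(1-\gamma z)\{1-(1+b)z\}}.$$

The step between reported visits has generating function $\kappa^*=q\kappa/(1-\rho\kappa)$. Thus

$$\frac{\kappa^*}{1-\kappa^*}=\frac{q\kappa}{1-\kappa}=\frac{qz\{\beta-b-(\beta-b\gamma)z\}}{(1-z)\{1-(\beta+\gamma)z\}}.$$

Since $\beta-b=(\beta-b\gamma)-b(1-\gamma)$, the quantities (3) determine $r$ and $\kappa^*$. By (7) they determine the law.

Denote their values for $\{q_X\circ X_t\}$ by $r,w,e,c$, in this order. They are matched by

$$\beta_Y=w-\gamma_Y,\qquad q_Y=\frac{c+e\gamma_Y/(1-\gamma_Y)}{w-\gamma_Y},\qquad b_Y=\frac e{q_Y(1-\gamma_Y)},\qquad \lambda_Y=rb_Y$$

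whenever $\gamma_Y\in[0,w)$ and $0<q_Y\le1$. The numerator of $q_Y$ increases in $\gamma_Y$ and is positive at $\gamma_X$. So $q_Y$ runs continuously from $c/w$ at $\gamma_Y=0$ to $\infty$ as $\gamma_Y\uparrow w$. This covers the range (4). ∎

### Necessity in (A)

The first step is to condition on a long run of zero reports.

**Lemma 1.** *Let $\{X_t\}$ be an INAR(∞) process, and let $\{q_t\circ X_t\}$ be equivalent to a branching model. Then*

$$\frac{G_0^*(s_0A_0^*)}{G_0^*(0)}=\prod_{t\le0}\frac{G(H_t)}{G(H_t|_{s_0=0})}, \tag{8}$$

*where $H_t$ is computed with arguments $\rho_t$ for $t<0$ and $\rho_t+q_ts_t$ for $t\ge0$. If $q_t$ is constant, then $G_t^*$ and $F_t^*$ do not depend on $t$.*

*Proof.* In both pgfs set $s_t=0$ for $-N\le t<0$ and $s_t=1$ for $t<-N$. Divide each by its value at $s_0=0$. The factors with $t>0$ cancel, as do the starred factors with $-N\le t<0$.

In either model, let $p_t$ be the probability that the immigrants of time $t$ contribute to the count at time 0. This count is finite, so $\sum p_t<\infty$ by the Borel–Cantelli lemma. For $t<-N$, the numerator and denominator of the $t$-th factor differ by at most $p_t$. They are also bounded away from zero, since $G(0)>0$ and $G_t^*(0)\ge \mathbb P(X_0=0)>0$. Letting $N\to\infty$ gives (8).

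The right side of (8) is strictly increasing in $s_0$. It therefore determines $G_0^*$, by taking $s_1=s_2=\dots=1$, and then $A_0^*$. The triangular map $(s_1,\dots,s_n)\mapsto(H_1^*,\dots,H_n^*)$ has an image with interior points, so the functions $A_t^*$ determine $F_0^*$ through (6). The last claim follows by stationarity. ∎

Let $\ell(s_0)$ be the logarithm of (8). From the left side,

$$\ell''(0)/\ell'(0)^2\quad\text{does not depend on }s_1,s_2,\dots \tag{9}$$

We combine this with an elementary fact. Suppose that $K$ is a nonconstant pgf with $K(0)>0$, and that $(\log K)''=c\{(\log K)'\}^2$ on an interval. If $c=0$, then $K$ is Poisson. Otherwise $K^{-c}$ is affine, so $K\propto(1-\theta z)^{-1/c}$. This is negative binomial if $c>0$, and binomial, with $\theta<0$, if $c<0$.

**Lemma 2.** *Suppose that condition 1 of (A) holds. Then either $G$ is Poisson and $\sum_i\xi_i\le1$, or $G=J^r$ with $\theta,r>0$ and $\prod_{t=1}^n(1-\theta H_t)$ is multi-affine in $s_1,\dots,s_n$ for every $n$.*

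*Proof.* Take $q_t<1$ for $-j\le t\le0$ and $q_t=1$ otherwise. Write $\sigma_t$ for the arguments of the latent recursion and a prime for $\partial/\partial\sigma_0$. Call $(\sigma_1,\sigma_2,\dots)$ the future, and put $L=\sum_{t=-j}^0\log G(H_t)$. By (9), the ratio $L''/L'^2$ does not depend on the future, for any $\sigma_{-j},\dots,\sigma_0\in(0,1)$.

As the future varies, $A_0$ ranges over an interval. The case $j=0$ thus shows that $G$ is Poisson, negative binomial or binomial.

*Non-Poisson $G$.* We show by induction that $P_j=\prod_{t=-j}^0(1-\theta H_t)$ is affine in $\sigma_0$. This is clear for $j=0$. Write $P_j=U-uV$, where $u=\sigma_{-j}$, $U=P_{j-1}$ and $V=\theta A_{-j}U$. Since $L''/L'^2=c(1-P_jP_j''/P_j'^2)$, the expression

$$\frac{P_jP_j''}{P_j'^2}=-\frac{UV''}{U'^2}\cdot\frac{u(1-u\theta A_{-j})}{(1-uV'/U')^2}$$

does not depend on the future.

Suppose that $V''\ne0$ at some point. Then this rational function of $u$ determines $1/(\theta A_{-j})$: it is the only nonzero root or, if there is none, the only pole. So $A_{-j}$ does not depend on the future. But an individual at $-j$ that can have a descendant at time 0 can also have later ones. Hence it has none at time 0, and $A_{-j}$ is free of $\sigma_0$. This gives $V''=\theta A_{-j}U''=0$, a contradiction.

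Thus $P_j$ is affine in $\sigma_0$, and multi-affinity follows by shifting time. The binomial case is now impossible. For $\theta<0$ and $\alpha_j>0$, the product $H_{-j}H_0$ contributes higher powers of $\sigma_0$ to $P_j$, and nothing cancels them.

*Poisson $G$.* We show by induction that $\sum_{t=-j}^0H_t=U+uV$ is affine in $\sigma_0$, where now $U=\sum_{t=-j+1}^0H_t$ and $V=A_{-j}$. Here $uV''/(U'+uV')^2$ does not depend on the future.

If $V''\ne0$ at some point, then neither $V''/U'^2$ nor $V'/U'$ depends on the future for nearby $\sigma_0$. Differentiating the latter shows the same for $V''/U'$, and hence for $U'$. This is false, because $U'$ is the sum of $A_0$ and terms that are nondecreasing in the future.

So no individual has two descendants at the same time. Two offspring at lags $i$ and $k$, possibly equal, could each have a child at lag $i+k$ from their parent. Therefore $\sum_i\xi_i\le1$. ∎

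Multi-affinity persists if (6) is started from $H_t=0$ for $t>n$. Indeed, set $s_t=0$ for $n<t\le N$ and let $N\to\infty$. After multiplying $H_t$ and $s_t$ by $\theta$, we are led to the following lemma, which is the main step.

**Lemma 3.** *Let $f(h_1,h_2,\dots)$ be a power series with nonnegative coefficients such that $f(\theta,\theta,\dots)<\infty$ for some $\theta>0$. Put $c_0=f(0)$ and $c_j=\partial_jf(0)$. Assume that $c_0,c_a,c_{2a}>0$ for some $a\ge1$, and that $c_j>0$ for all large $j$. For small, finitely supported $s$ define*

$$f_t=f(h_{t+1},h_{t+2},\dots),\qquad h_t=s_tf_t,\qquad E_t=\prod_{u>t}(1-h_u).$$

*If the $E_t$ are multi-affine in $s$, then*

$$f=c_0+\sum_{k\ge1}c_kh_k\prod_{j=1}^k(1-h_j)^{-1}.$$

*Proof.* Throughout, only finitely many variables are nonzero.

*Step 1: reduction.* The function $M_t=f_tE_t=-\partial E_{t-1}/\partial s_t$ is a multi-affine polynomial in $s$. We claim that $f$ is rational and converges on the unit polydisc.

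By induction on the number of variables, this holds for $f_1,f_2,\dots$, which are positive on $[0,1)^n$. Substituting $s_t=h_t/f_t$ into $f_0=M_0(s)/\prod_u(1-h_u)$ shows that $f_0$ is rational and regular on $[0,1)^n$. By Pringsheim's theorem, a power series with nonnegative coefficients is singular at its radius of convergence. Applied along rays, this proves the claim. In particular $s\mapsto h$ is birational, and the identities below hold between rational functions.

Let $f^{(j)}=f(0,\dots,0,h_j,h_{j+1},\dots)$. Set $s_1=\dots=s_{j-1}=0$ in $M_0$, and let $Q_j$ be the coefficient of $s_j$. Then

$$(1-h_j)f^{(j)}=f^{(j+1)}+h_jD_j,\qquad D_j=Q_j/M_j. \tag{10}$$

By (10), $D_j$ is holomorphic in $(h_{j+1},h_{j+2},\dots)$ on the polydisc, and $D_j(0)=c_j-c_0$. If every $D_j$ is constant, iterating (10) proves the lemma.

After a shift of time it therefore suffices to prove the following: *if $Q$ is multi-affine and $D=Q/M_0$ is holomorphic in $h$ on the polydisc, then $D$ is constant.*

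*Step 2: $M_0$ has zeros inside the polydisc.* Let only the times $n-2a$, $n-a$ and $n$ be active, with $h$-values $x,x,z$. Here $x=1-e^{i\pi/3}/2$, so $|x|<1$. By (10), the corresponding $s$-values are

$$s_n=\frac z{c_0},\qquad s_{n-a}=\frac{x(1-z)}{c_0(1-z)+c_az},\qquad s_{n-2a}=\frac{x(1-x)(1-z)}{M_{n-2a}(s_{n-a},s_n)}.$$

At $z=1$ the last denominator equals $c_{2a}>0$. So these formulas define a curve $s(z)$, independent of $n$ and holomorphic near $z=1$. At $z=1$ it has $s_{n-2a}=s_{n-a}=0$ and $s_n=1/c_0$.

Since $f(\theta,\theta,\dots)<\infty$, we have $f_0\to c_0$ uniformly near the origin as $n\to\infty$. As a polynomial in the three active variables, $M_0$ therefore converges coefficientwise to the fixed polynomial $c_0E_0$. Hence

$$M_0(s(z))\to c_0(1-x)^2(1-z)\quad\text{uniformly near }z=1,\qquad M_0(s(1))=c_n>0.$$

By Hurwitz's theorem there are zeros $z_n\to1$. A first-order expansion gives

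$$z_n-1=\frac{c_n\{1+o(1)\}}{c_0(1-x)^2}.$$

As $(1-x)^{-2}$ has negative real part, $|z_n|<1$ for large $n$. Moreover, $\partial M_0/\partial s_n$ at $s(z_n)$ tends to $-c_0^2\ne0$.

*Step 3: $D$ is constant.* Fix $N$, take $n$ large, and let $s_1,\dots,s_N$ be active as well. For $0\le i\le N$, Step 2 with $n-i$ in place of $n$ gives a point $p_i$ at which $s_1=\dots=s_N=0$ and $M_i=0$. Near $p_i$, the map $s\mapsto h$ is holomorphic with values in the polydisc. There the set $\{M_i=0\}$ is the graph of $s_n$ as a function of the other variables.

Near $p_0$, the polynomial $Q=DM_0$ vanishes on this graph. Both $Q$ and $M_0$ are affine in $s_n$, so the rational function $D$ does not depend on $s_n$.

For $1\le i\le N$, the function $D$ depends on $s_i$ only through $h_i=s_if_i$. Near $p_i$, the derivative $\partial D/\partial s_i$ is thus a holomorphic multiple of $f_i=M_i/E_i$. It vanishes on the graph $\{M_i=0\}$ and does not depend on $s_n$, so it vanishes identically. Setting the three distant variables to zero shows that $D$ is constant in $s_1,\dots,s_N$. ∎

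*Completion of the proof of (A).* The Poisson case of Lemma 2 is (2) with $b=0$, so let $G=J^r$. Let $d$ be the greatest common divisor of the lags with $\alpha_i>0$. The positivity assumptions of Lemma 3 may fail for $F$, and we obtain them by first thinning with a constant $q<1$.

By Lemma 1, $\{q\circ X_t\}$ has a time-homogeneous representation $(G^*,F^*)$. The logarithm of each factor on the right of (8) is a power series in $s$ with nonnegative coefficients. Compare coefficients of $s_0$ and keep only the factor $t=0$. This gives

$$(\log G^*)'(0)\,A_0^*\ \ge\ qr\theta A_0\qquad\text{coefficientwise}.$$

If $j$ is a sum of lags with $\alpha_i>0$, then with positive probability an individual has exactly one reported descendant, at lag $j$. It follows that $\partial_jF^*(0)>0$ for all such $j$. These include all large multiples of $d$. Also, (8) involves only those $s_j$ with $d\mid j$, so $F^*$ uses only these lags.

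The starred process has finite mean, so it satisfies (1). It inherits condition 1 of (A), because thinnings compose. Apply Lemma 2 to it and, in the negative binomial case, Lemma 3 on the lattice $d\mathbb Z$ with $h_j=\theta^*z_{jd}$. This shows that $(G^*,F^*)$ has the form (2).

Now let $q\uparrow1$. The summable bounds $p_t$ from Lemma 1 allow us to pass to the limit in (8). So $G^*\to G$, whence $\theta^*\to\theta$, and $A_0^*$ converges to the function $A_0$ of the unthinned process. Along a subsequence each $\pi_k^*$ converges to some $\pi_k$.

Passing to the limit in (6) shows that $F$ has the form (2), apart from a possible term $(1-\sum_k\pi_k)\prod_{j\ge1}J(z_{jd})$. This term describes infinitely many offspring, so it vanishes. ∎

### Statement (C)

Renewal models are covered by (A). Let $q\in\mathcal Q$ and $T=\rho F$, and let $T^n$ be the $n$-th iterate of $T$. On the unit disc $T$ is a contraction and $G$ is Lipschitz. Hence $K(z)=\prod_{n\ge0}G(T^nz)/G(T^n1)$ is a pgf with $K(0)>0$, and

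$$K(\rho)K(z)=G(z)K(\rho F(z)). \tag{11}$$

The right side of (8) equals $K((\rho+qs_0)A_0)/K(\rho A_0)$. By (9), $K$ is Poisson, binomial or negative binomial.

Degrees in (11) exclude the binomial case. In the Poisson case we use Raikov's theorem: independent summands of a Poisson variable are Poisson up to shifts. It shows that $G$ is Poisson and $F$ is affine, so the process is a renewal model. There remains the case $K\propto(1-\theta z)^{-r}$.

*A recursion for the starred model.* By (11), $F$ converges on $[0,1/\theta)$, and $\theta\rho F<1$ there. Put

$$\chi(y)=1-\theta\rho F\Big(\frac{1-y}\theta\Big),\qquad y_t=1-\theta\rho A_t,\qquad \bar y=1-\theta\rho,\qquad \theta^*=\frac{\theta q}{\bar y}.$$

The function $\chi$ maps $(0,1]$ into $(0,1)$ and is strictly increasing. Equation (8) gives $G^*\propto(1-\theta^*z)^{-r}$ and $A_t^*=\bar yA_t/y_t$. With $h_t=\theta^*H_t^*$ it follows that

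$$1-\theta H_t=y_t(1-h_t),\qquad y_{t-1}=\chi\big(y_t(1-h_t)\big). \tag{12}$$

If $s_t=1$ for $t>n$, then $y_n=\bar y$, and (12) expresses $1/y_0$ as a function $B(h_1,\dots,h_n)$. We also have

$$B=1+\frac{\rho\theta^*}q\,F^*(h_1/\theta^*,\dots,h_n/\theta^*,1,1,\dots),$$

so $B$ has nonnegative coefficients. By (12) it is analytic on $[0,1)^n$. By Pringsheim's theorem it converges on the unit polydisc.

*The value of $q$.* Take $n=2$. The difference $B(h_1,\tfrac12)-B(h_1,0)$ is positive at $h_1=0$ and nondecreasing in $h_1$. If $\chi(0+)>0$, it would tend to zero as $h_1\uparrow1$. Hence $\chi(0+)=0$, which means that $q=1-z/F(z)$ at $z=1/\theta$.

If $1/\theta=z_F$, this is the value stated in (C). It remains to show that $1/\theta<z_F$ forces a renewal model.

*The case $1/\theta<z_F$.* Now $\chi$ is holomorphic at 0. It is concave and $\chi(1-\theta)=\bar y>1-\theta$, so $m=\chi'(0)>1$. Koenigs' linearization theorem gives a function $\Psi(x)=x+O(x^2)$, holomorphic near 0, such that $\Psi(mx)=\chi(\Psi(x))$. This equation extends $\Psi$ to a positive increasing function on $(0,\infty)$.

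Let $B_n(\tau)=B(0,\dots,0,1-\tau,1-\tau,1-\tau)$, with $n$ zeros. For these arguments (12) gives $y_n=k\tau^3\{1+O(\tau)\}$, where $k=m^3\bar y$. Therefore

$$B_n(m^{-n/3}\zeta)=\frac1{\Psi(m^n\Psi^{-1}(y_n))}\ \longrightarrow\ \frac1{\Psi(k\zeta^3)}$$

locally uniformly for $\zeta>0$. Nonnegativity of the coefficients gives $|B_n(\tau)|\le B_n(1-|1-\tau|)$ for complex $\tau$ with $|1-\tau|<1$. By Vitali's theorem, the convergence thus extends to $\operatorname{Re}\zeta>0$. The limit $\Phi$ is holomorphic there and satisfies

$$|\Phi(\zeta)|\le1/\Psi\big(k(\operatorname{Re}\zeta)^3\big). \tag{13}$$

For small $\zeta$ we have $\Phi(\zeta)=1/\Psi(k\zeta^3)$. By the identity theorem, $\Phi(e^{2\pi i/3}\zeta)=\Phi(\zeta)$ wherever both sides are defined. So $1/\Psi$ extends holomorphically to $\mathbb C\setminus\{0\}$. It is bounded at infinity, by (13) on the sector $|\arg\zeta|\le\pi/3$. Liouville's theorem gives $1/\Psi(x)=1/x+c$, and hence

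$$\chi(y)=\frac{my}{1+c(m-1)y}.$$

By (11), $G(z)\propto\{\chi(y)/y\}^r$ at $y=1-\theta z$. Since $G$ is a nonconstant pgf, it is the $r$-th power of a geometric pgf. The function $F$ is linear fractional with the same denominator as this geometric pgf. This is (2) with $d=1$ and $\pi_0+\pi_1=1$. ∎

### Statement (D)

Since $a<\rho$, all small $\theta>0$ satisfy

$$\bar y<(1-\theta)^a,\qquad a\bar y<\rho(1-\theta),$$

where $\bar y=1-\theta\rho$. The first inequality gives $F(0)>0$. The other coefficients of $F$ are positive and $F(1)=1$. The second inequality gives $F'(1)<1$, so (1) holds. For instance, one may take $q=\theta=1/2$ and $a=1/4$.

Define $y_t$, $\theta^*$, $A_t^*=\bar yA_t/y_t$ and $H_t^*=s_tA_t^*$ as above, and let $J^*$ be the geometric pgf with parameter $\theta^*$. The first identity in (12) holds by these definitions. With $v_t=J(H_t)$, it combines with (5) to give

$$\bar y/y_t=v_{t+1}^a,\qquad v_t=v_{t+1}^a\,J^*(H_t^*).$$

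Multiplying over $t$ shows that $\prod_tG(H_t)=\prod_tJ^*(H_t^*)^r$. Iterating shows that $A_t^*=F^*(H_{t+1}^*,H_{t+2}^*,\dots)$, where

$$F^*(z_1,z_2,\dots)=\frac{\prod_{k\ge1}J^*(z_k)^{a^k}-\bar y}{1-\bar y}.$$

The product is the pgf of independent negative binomial variables with finite sum. Its constant term is $\{(1-\theta)/\bar y\}^{a/(1-a)}$, which exceeds $\bar y$ by the first inequality. So $F^*$ is a pgf, and $q\in\mathcal Q$. As $F$ is not linear fractional, (C) gives $\mathcal Q=\{q\}$.

Finally, suppose that $\{q_Y\circ Y_t\}$ is equivalent to $\{q\circ X_t\}$ for a branching model $\{Y_t\}$ and some $q_Y\in(q,1)$. Then the finite-dimensional pgfs of $\{Y_t\}$ and $\{(q/q_Y)\circ X_t\}$ agree on open sets, so these processes are equivalent. This puts $q/q_Y$ in $\mathcal Q$, a contradiction. ∎
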